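\documentclass[12pt]{article}
\usepackage[margin=.95in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\ex}{\mathbb{E}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Proj}{Proj}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\Am}{A_{\max}}
\newcommand{\Pm}{\Phi_{\max}}

\title{A Short Proof of the Convergence of Multi-Agent Policy Gradient in Markov Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a finite potential game, a sequence of profitable deviations must end because each of them raises the potential. Can the convergence of policy gradient in Markov Potential Games be explained just as directly? We show that it can. We reprove the theorem of Leonardos, Overman, Panageas and Piliouras that independent policy gradient reaches an $\epsilon$-Nash policy in $O(1/\epsilon^2)$ iterations with exact gradients, and in $O(1/\epsilon^5)$ iterations with one sampled episode per iteration. The proof rests on two facts: a policy with a large Nash gap has a profitable deviation nearby, and policy gradient catches up in potential with any nearby policy. It is self-contained and uses no $Q$-functions, gradient domination, stationarity measures or Moreau envelopes. In the finite sample case it also lowers the dependence on the numbers of agents, actions and states and on the horizon.
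\end{abstract}

\section{Introduction}

Independent policy gradient is among the simplest protocols of multi-agent reinforcement learning: every agent follows the gradient of its own value and ignores that the others are learning too. A basic guarantee for it is due to Leonardos, Overman, Panageas and Piliouras \cite{LOPP}, who proved that it finds approximate Nash policies in every \emph{Markov Potential Game (MPG)}.

Their proof goes through first-order stationarity. A performance difference lemma and the policy gradient theorem give gradient domination, by which nearly stationary points are nearly Nash. Derivatives of $Q$-functions and an induction on block matrices show that the potential is smooth. Results from non-convex optimization then make the gradient mapping small, and a further lemma converts this into stationarity. With sampled gradients, one first bounds the gradient of a Moreau envelope and then compares it with the gradient mapping. The classical argument for potential games \cite{MS}, by contrast, says only that a bounded function cannot keep increasing. This suggests the following question:

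\begin{center}
\textit{Can the convergence of policy gradient in MPGs be deduced directly\\ from the existence of profitable deviations?}
\end{center}

\paragraph{Model and Informal Statement of Results.} We keep the model and the two algorithms of \cite{LOPP}. In an MPG, a single function $\Phi$ of the joint policy records the gain of any agent who deviates alone (Definition~\ref{def:mpg}). We answer the question with a short proof of their main theorem.

\begin{theorem}[Convergence of Policy Gradient (Informal), \cite{LOPP}]\label{thm:main}
Let the agents of an MPG update independently and simultaneously, starting from arbitrary policies.
\begin{itemize}
\item[a.] With exact projected policy gradient, one of the first $O(1/\epsilon^2)$ iterates is an $\epsilon$-Nash policy (Theorem~\ref{thm:exact}).
\item[b.] With projected stochastic policy gradient, greedy exploration and one episode per iteration, one of the first $O(1/\epsilon^5)$ iterates is an $\epsilon$-Nash policy in expectation (Theorem~\ref{thm:sample}).
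\end{itemize}
\end{theorem}

\begin{remark}[Constants]
In part (a), our step size and iteration count are those of \cite[Theorem 4.5]{LOPP} with one factor $\gamma$ deleted. Some such correction is necessary for small discount factors $\gamma$. For $\gamma\ge1/2$ we also recover the printed constants exactly. In part (b), the factor $n^8\Am^9S^4(1-\gamma)^{-23}$ of \cite[Theorem 4.7]{LOPP} becomes $n^3\Am^3S^2(1-\gamma)^{-14}$. Appendix~\ref{app} makes these comparisons and is not needed for Theorem~\ref{thm:main}.
\end{remark}

\paragraph{Technical Overview.} Suppose that at the joint policy $\pi$ some agent can gain $G$ by deviating. Mix the state-action frequencies of $\pi$ with a fraction $\theta$ of those of the deviation. This gives a policy $y$ at distance $O(\theta)$ from $\pi$ whose potential is larger by exactly $\theta G$. For $\theta$ proportional to $G$, this gain exceeds a given multiple of $\norm{y-\pi}^2$ by $\Omega(G^2)$ (Lemma~\ref{lem:dev}).

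The agents do not know $y$, but they do as well as $y$ up to such a multiple of $\norm{y-\pi}^2$. With exact gradients this takes one step. With sampled gradients, a single projected step can lower the expected potential, which is the usual reason for introducing an envelope. Instead, we hold $y$ fixed and wait. While the potential of the iterates lags behind $\Phi(y)$, they are drawn towards $y$, and a squared distance cannot become negative. So they catch up after a geometrically distributed number of steps (Lemma~\ref{lem:catch}). In both cases $\Phi$ itself rises by $\Omega(G^2)$, less a noise term, and this cannot happen often. The only other inputs are the smoothness of $\Phi$ and the first two moments of the estimator. Both are read off from the product formula for the probability of a trajectory.

\paragraph{Other works on MPGs and policy gradient.} Zhang, Ren and Li \cite{ZRL} proved part (a) concurrently with \cite{LOPP}, with essentially the step size used here. Their proof also relies on the gradient domination of \cite{AKLM}. Ding et al.\ \cite{DWZJ} analyze a different update, along $Q$-values, and Mao et al.\ \cite{MYZB} add variance reduction. Barakat, Panageas and Varvitsiotis \cite{BPV} recently obtained the rates of Theorem~\ref{thm:main} for more general utilities. They keep gradient domination and the gradient mapping, and they avoid the Moreau envelope by changing the algorithm to use mini-batches.

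Several of our ingredients are borrowed. The convexity of the set of state-action frequencies is classical \cite[Section 6.9]{Put}. Using a mixture of frequencies as a comparison point is the ``hidden convexity'' method, developed for a single agent by Zhang et al.\ \cite{ZKBSW} and by Fatkhullin, He and Hu \cite{FHH}, and used for zero-sum games in \cite{KVGP}. These works are the closest to ours in technique; for plain stochastic gradients, \cite{FHH} combines the method with the Moreau envelope. The quadratic model in the proof of Theorem~\ref{thm:exact} is standard \cite{Nes}. The one-step inequality \eqref{eq:step} is also the starting point of Davis and Drusvyatskiy \cite{DD}, and comparing stochastic gradient iterates with their own past is a device of Shamir and Zhang \cite{SZ} for convex problems. Lemma~\ref{lem:est} is due to Daskalakis, Foster and Golowich \cite{DFG}, and we include a proof. What we have not seen elsewhere is the geometric averaging of Lemma~\ref{lem:catch}, and its combination with a one-agent mixture to bound the Nash gap without passing through stationarity.

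\section{Preliminaries}\label{sec:prelim}

\paragraph{Markov Decision Process (MDP).} There are $n\ge2$ agents and $S$ states. Agent $i$ has $A_i$ actions, and $\Am=\max_iA_i$. Play starts at $s_0\sim\rho$. At time $k$ the agents choose a joint action $\ba_k=(a_{i,k})_i$, agent $i$ receives $r_{i,k}=R_i(s_k,\ba_k)\in[-1,1]$, and the next state is drawn from $P(\cdot\mid s_k,\ba_k)$. The discount factor is $\gamma\in[0,1)$.

\paragraph{Policies and Value Functions.} A policy $\pi_i\in\Pi_i$ consists of a distribution $\pi_i(\cdot\mid s)$ on the actions of agent $i$ for each state $s$. We regard $\Pi=\prod_i\Pi_i$ as a subset of Euclidean space with norm $\norm{\cdot}$, and write $\pi(\ba\mid s)=\prod_i\pi_i(a_i\mid s)$. For $\alpha\in[0,1)$, let $\Pi^\alpha=\prod_i\Pi_i^\alpha$ be the convex set of policies with $\pi_i(a\mid s)\ge\alpha/A_i$ for all $i,s,a$. Thus $\Pi^0=\Pi$.

Let $d^\pi(s)=(1-\gamma)\sum_{k\ge0}\gamma^k\Pr_\pi(s_k=s)$. The value of agent $i$ is
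\begin{equation}\label{eq:value}
V^i(\pi)=\sum_{k\ge0}\gamma^k\ex_\pi r_{i,k}=\frac1{1-\gamma}\sum_{s,\ba}d^\pi(s)\,\pi(\ba\mid s)\,R_i(s,\ba).
\end{equation}
Splitting off the term $k=0$ shows that $d^\pi\ge(1-\gamma)\rho$ and that $d=d^\pi$ solves
\begin{equation}\label{eq:flow}
d(s')=(1-\gamma)\rho(s')+\gamma\sum_{s,\ba}d(s)\,\pi(\ba\mid s)\,P(s'\mid s,\ba)\qquad\text{for all }s'.
\end{equation}
The solution is unique, since the right side is a $\gamma$-contraction of $d$ in $\ell_1$. As in \cite{LOPP}, the bounds involve the \emph{distribution mismatch coefficient} $D\ge1$, the least number with $d^\pi\le D\rho$ for all $\pi\in\Pi$. They are vacuous unless $D$ is finite, so we assume that it is. Two constants recur:
\[
L=\frac{(1+\gamma)\,n\Am}{(1-\gamma)^3}\ge2,\qquad\qquad C=\frac{8SD^2}{(1-\gamma)^2}.
\]

\paragraph{Nash Policies and Markov Potential Games.}

\begin{definition}[Nash Gap]
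For $\pi\in\Pi^\alpha$, let
\[
\gap_\alpha(\pi)=\max_i\max_{\pi_i'\in\Pi_i^\alpha}\big(V^i(\pi_i',\pi_{-i})-V^i(\pi)\big),
\]
and write $\gap=\gap_0$. A policy $\pi$ is an \emph{$\epsilon$-Nash policy} if $\gap(\pi)\le\epsilon$.
\end{definition}

This is the quantity bounded in the proofs of \cite{LOPP}. Remark~\ref{rem:variants} gives the version for each initial state separately.

\begin{definition}[Markov Potential Game]\label{def:mpg}
The game is an MPG if there is a function $\Phi:\Pi\to\mathbb R$ such that $\Phi(\pi_i',\pi_{-i})-\Phi(\pi)=V^i(\pi_i',\pi_{-i})-V^i(\pi)$ for all $i$, $\pi$ and $\pi_i'$.
\end{definition}

In \cite{LOPP} this identity is required from every initial state; we need only its average over $\rho$. Changing the agents' policies one at a time gives
\begin{equation}\label{eq:hybrid}
\Phi(\pi)-\Phi(\pi')=\sum_i\big(V^i(\pi_{\le i},\pi'_{>i})-V^i(\pi_{<i},\pi'_{\ge i})\big).
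\end{equation}
We normalize $\inf\Phi=0$ and put $\Pm=\sup\Phi$. By \eqref{eq:hybrid}, $\Pm\le2n/(1-\gamma)$.

\paragraph{Independent Policy Gradient.} A direction $u=(u_i)_i$ is \emph{tangent} if $\sum_au_i(a\mid s)=0$ for all $i$ and $s$. Differences of policies are tangent, and projection onto $\Pi^\alpha$ ignores components orthogonal to the tangent directions. So only derivatives along tangent directions matter. Let $g(\pi)=(\nabla_{\pi_i}V^i(\pi))_i$. Projection onto a product set acts on each factor separately, so the independent updates with step size $\eta$ can be written jointly as
\begin{equation}\label{eq:pga}
\pi^{(t+1)}=\Proj_\Pi\big(\pi^{(t)}+\eta\,g(\pi^{(t)})\big).\tag{PGA}
\end{equation}

In the finite sample case, agent $i$ keeps a parameter $x_i\in\Pi_i$ and plays the $\alpha$-greedy policy $\pi_i=(1-\alpha)x_i+\alpha/A_i$, where $0<\alpha<1$. Each iteration uses one fresh episode of $H$ steps, where $H$ is drawn independently of the play and $\Pr(H>k)=\gamma^k$. With $\mathbf e_{s,a}$ denoting a coordinate vector, let
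\[
\hat g_i=\Big(\sum_{k<H}r_{i,k}\Big)\sum_{k<H}\frac{\mathbf e_{s_k,a_{i,k}}}{\pi_i(a_{i,k}\mid s_k)}.
\]
The REINFORCE estimate \cite{Wil} of the gradient in $x_i$ is $(1-\alpha)\hat g_i$, and the agent replaces $x_i$ by $\Proj_{\Pi_i}(x_i+\eta(1-\alpha)\hat g_i)$. The map $x\mapsto\pi$ takes $\Pi$ onto $\Pi^\alpha$ and scales all distances by $1-\alpha$. Hence the played policies follow
\begin{equation}\label{eq:psga}
\pi^{(t+1)}=\Proj_{\Pi^\alpha}\big(\pi^{(t)}+h\,\hat g^{(t)}\big),\qquad h=(1-\alpha)^2\eta.\tag{PSGA}
\end{equation}
In both algorithms the starting point $\pi^{(1)}$ is arbitrary.

\section{Structural Properties of Markov Potential Games}\label{sec:structure}

\paragraph{Nearby Profitable Deviations.} The first lemma says that a profitable deviation can be shrunk so that it stays profitable after a quadratic charge for moving.

\begin{lemma}[Nearby Deviation]\label{lem:dev}
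For every $\pi\in\Pi^\alpha$ and $c\ge1$ there is a $y\in\Pi^\alpha$ with
\[
\Phi(y)-c\norm{y-\pi}^2\ \ge\ \Phi(\pi)+\frac{\gap_\alpha(\pi)^2}{c\,C}.
\]
\end{lemma}

\begin{proof}
Let agent $i$ and $\pi'=(\pi_i',\pi_{-i})$ attain $G=\gap_\alpha(\pi)$. For $\theta\in[0,1]$, put
\[
d=(1-\theta)d^\pi+\theta d^{\pi'},\qquad\lambda_s=\frac{\theta d^{\pi'}(s)}{d(s)},\qquad y_i(\cdot\mid s)=(1-\lambda_s)\pi_i(\cdot\mid s)+\lambda_s\pi_i'(\cdot\mid s),
\]
with $\lambda_s=0$ if $d(s)=0$. Since $\lambda_s\in[0,1]$, the policy $y=(y_i,\pi_{-i})$ lies in $\Pi^\alpha$. The three policies $\pi,\pi',y$ differ only for agent $i$, so
\[
d(s)\,y(\ba\mid s)=(1-\theta)\,d^\pi(s)\,\pi(\ba\mid s)+\theta\,d^{\pi'}(s)\,\pi'(\ba\mid s).
\]
Averaging \eqref{eq:flow} for $\pi$ and $\pi'$ now shows that $d$ solves \eqref{eq:flow} for $y$. Thus $d=d^y$, and \eqref{eq:value} gives
\[
\Phi(y)-\Phi(\pi)=V^i(y)-V^i(\pi)=\theta G.
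\]
Since $d^{\pi'}\le D\rho$ and $d\ge(1-\gamma)\rho$, we have $\lambda_s\le\theta D/(1-\gamma)$. Two distributions are at squared distance at most $2$, so $\norm{y-\pi}^2\le2\sum_s\lambda_s^2\le C\theta^2/4$. Take $\theta=2G/(cC)$, which is at most $1$ because $G\le2/(1-\gamma)$. Then $\theta G-cC\theta^2/4=G^2/(cC)$.
\end{proof}

\paragraph{Smoothness.} The second lemma follows by counting how often a policy occurs in the probability of a trajectory.

\begin{lemma}[Smoothness of $\Phi$ and Cost of Exploration]\label{lem:smooth}
For all $\pi,y\in\Pi$,
\begin{equation}\label{eq:taylor}
\big|\Phi(y)-\Phi(\pi)-\ip{g(\pi)}{y-\pi}\big|\le\tfrac L2\norm{y-\pi}^2.
\end{equation}
Moreover, $\gap(\pi)\le\gap_\alpha(\pi)+2\alpha/(1-\gamma)^2$ for all $\pi\in\Pi^\alpha$.
\end{lemma}

\begin{proof}
For tangent $u$, let $|u_j|=\max_s\sum_a|u_j(a\mid s)|\le\sqrt{\Am}\,\norm{u_j}$. We have
\begin{equation}\label{eq:path}
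\ex_\pi r_{i,k}=\sum_{s_0,\ba_0,\dots,s_k,\ba_k}R_i(s_k,\ba_k)\,\rho(s_0)\prod_{l<k}P(s_{l+1}\mid s_l,\ba_l)\prod_{l\le k}\prod_j\pi_j(a_{j,l}\mid s_l).
\end{equation}
Each $\pi_j$ occurs in $k+1$ factors. Differentiating along $u_j$ therefore gives $k+1$ sums, in each of which one factor $\pi_j$ is replaced by $u_j$. To bound such a sum, take absolute values, use $|R_i|\le1$, and sum out the variables from last to first. Every probability factor contributes $1$, and $u_j$ contributes at most $|u_j|$. In the same way, a second derivative consists of at most $(k+1)^2$ sums with two replaced factors. Weighting by $\gamma^k$ and summing over $k$, we get
\begin{equation}\label{eq:der}
|\partial_{u_j}V^i|\le\frac{|u_j|}{(1-\gamma)^2},\qquad|\partial_{u_j}\partial_{u_i}V^i|\le\frac{1+\gamma}{(1-\gamma)^3}\,|u_i|\,|u_j|.
\end{equation}
The differentiated series converge uniformly on $\Pi$. This justifies termwise differentiation and shows that each $V^i$ is twice continuously differentiable. By \eqref{eq:hybrid}, so is $\Phi$.

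Definition~\ref{def:mpg} gives $\partial_u\Phi=\sum_i\partial_{u_i}V^i=\ip gu$. Hence
\[
|\partial_u^2\Phi|\le\frac{1+\gamma}{(1-\gamma)^3}\Big(\sum_i|u_i|\Big)^2\le L\norm u^2,
\]
and \eqref{eq:taylor} is Taylor's theorem with $u=y-\pi$. Finally, replacing a deviation $\pi_i'\in\Pi_i$ by $(1-\alpha)\pi_i'+\alpha/A_i\in\Pi_i^\alpha$ moves it by a direction with $|u_i|\le2\alpha$. By \eqref{eq:der}, this changes its value by at most $2\alpha/(1-\gamma)^2$.
\end{proof}

\section{Convergence of Policy Gradient in Markov Potential Games}\label{sec:conv}

\paragraph{Exact gradients case.} Here a single step catches up with the deviation of Lemma~\ref{lem:dev}.

\begin{theorem}[Formal Theorem~\ref{thm:main}, part (a)]\label{thm:exact}
In any MPG, \eqref{eq:pga} with $0<\eta\le1/L$ satisfies
\begin{equation}\label{eq:exact}
\sum_{t\ge1}\gap(\pi^{(t)})^2\le\frac{C\Pm}{\eta}.
\end{equation}
In particular, if $\eta=\frac{(1-\gamma)^3}{2n\Am}$ and $T\ge\frac{16nD^2S\Am\Pm}{(1-\gamma)^5\epsilon^2}$, then $\pi^{(t)}$ is an $\epsilon$-Nash policy for some $t\le T$.
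\end{theorem}

\begin{proof}
Write $\pi=\pi^{(t)}$ and $\pi^+=\pi^{(t+1)}$. Completing the square shows that $\pi^+$ maximizes
\[
m(z)=\ip{g(\pi)}{z-\pi}-\tfrac1{2\eta}\norm{z-\pi}^2
\]
over $z\in\Pi$. Take $y$ from Lemma~\ref{lem:dev} with $\alpha=0$ and $c=1/\eta$. Using \eqref{eq:taylor} twice, with $L\le1/\eta$,
\[
\Phi(\pi^+)-\Phi(\pi)\ \ge\ m(\pi^+)\ \ge\ m(y)\ \ge\ \Phi(y)-\Phi(\pi)-\tfrac1\eta\norm{y-\pi}^2\ \ge\ \frac{\eta\gap(\pi)^2}{C}.
\]
Summing over $t$ gives \eqref{eq:exact}. For the stated $\eta$ and $T$, its right side is at most $T\epsilon^2$.
\end{proof}

\paragraph{Finite sample case.} We first record the two properties of the estimator that we use.

\begin{lemma}[Moments of the Estimator, \cite{DFG}]\label{lem:est}
If the episode is played with $\pi\in\Pi^\alpha$, then $\ex\ip{\hat g}u=\ip{g(\pi)}u$ for every tangent $u$, and
\[
\ex\norm{\hat g}^2\le\sigma^2:=\frac{24\,n\Am^2}{\alpha(1-\gamma)^4}.
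\]
\end{lemma}

\begin{proof}
Condition on $H$. The probability of an episode is a product as in \eqref{eq:path}, and differentiating it along $u_i$ multiplies it by $\sum_{k<H}u_i(a_{i,k}\mid s_k)/\pi_i(a_{i,k}\mid s_k)$. Hence $\ex[\ip{\hat g_i}{u_i}\mid H]=\sum_{k<H}\partial_{u_i}\ex_\pi r_{i,k}$. Since $\Pr(H>k)=\gamma^k$, averaging over $H$ gives $\partial_{u_i}V^i(\pi)$.

By Cauchy--Schwarz, $\norm{\hat g_i}^2\le H^3\sum_{k<H}\pi_i(a_{i,k}\mid s_k)^{-2}$. Given $H$ and $s_k$, the $k$th summand has mean $\sum_a1/\pi_i(a\mid s_k)\le\Am^2/\alpha$. Finally, $\ex H^4\le\ex[H(H+1)(H+2)(H+3)]=24/(1-\gamma)^4$. Summing over $i$ gives both claims.
\end{proof}

For the analysis, let \eqref{eq:psga} run forever and write $\phi_t=\ex\Phi(\pi^{(t)})$. The numbers
\[
p_k=\frac{Lh}{(1+Lh)^{k+1}},\qquad k=0,1,2,\dots,
\]
form a geometric distribution with mean $1/(Lh)$. Each iterate takes only countably many values, so any function of it is measurable.

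\begin{lemma}[Catching Up]\label{lem:catch}
Fix $t$, and let $y\in\Pi^\alpha$ be any function of $\pi^{(t)}$. Then
\[
\sum_{k\ge0}p_k\,\phi_{t+k}\ \ge\ \ex\Big[\Phi(y)-\tfrac L2\norm{y-\pi^{(t)}}^2\Big]-\frac{h\sigma^2}2.
\]
\end{lemma}

\begin{proof}
Let $\delta_k=\ex\norm{y-\pi^{(t+k)}}^2$. Projection onto $\Pi^\alpha$ does not increase the distance to $y$, and $y$ is determined before episode $t+k$ is played. So Lemma~\ref{lem:est}, followed by \eqref{eq:taylor}, gives
\begin{align}
\delta_{k+1}&\le\delta_k-2h\ex\ip{g(\pi^{(t+k)})}{y-\pi^{(t+k)}}+h^2\sigma^2\notag\\
&\le(1+Lh)\,\delta_k-2h\big(\ex\Phi(y)-\phi_{t+k}\big)+h^2\sigma^2.\label{eq:step}
\end{align}
Multiplying by $p_k/(2h)$ and rearranging,
\[
p_k\Big(\ex\Phi(y)-\phi_{t+k}-\frac{h\sigma^2}2\Big)\le\frac L2\left(\frac{\delta_k}{(1+Lh)^k}-\frac{\delta_{k+1}}{(1+Lh)^{k+1}}\right).
\]
Summed over $k\ge0$, the right side telescopes to at most $L\delta_0/2$.
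\end{proof}

\begin{theorem}[Formal Theorem~\ref{thm:main}, part (b)]\label{thm:sample}
In any MPG, for all $\alpha\in(0,1)$, $h>0$ and $T\ge1$, \eqref{eq:psga} satisfies
\begin{equation}\label{eq:sample}
\frac1T\sum_{t=1}^T\ex\gap(\pi^{(t)})\le\sqrt{\frac{C\Pm}{2hT}+\frac{CLh\sigma^2}4}+\frac{2\alpha}{(1-\gamma)^2}.
\end{equation}
In particular, let $0<\epsilon\le2/(1-\gamma)$, and take
\[
\alpha=\frac{(1-\gamma)^2\epsilon}4,\qquad h=\frac{\epsilon^2}{2CL\sigma^2},\qquad T\ge\frac{10^5\,n^2\Am^3S^2D^4\,\Pm}{(1-\gamma)^{13}\,\epsilon^5}.
\]
Then $\ex\gap(\pi^{(t)})\le\epsilon$ for some $t\le T$. (For larger $\epsilon$, every policy is $\epsilon$-Nash.)
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:catch} to the policy $y$ that Lemma~\ref{lem:dev} provides for $\pi^{(t)}$ and $c=L/2$. This gives
\[
\frac2{LC}\ex\big[\gap_\alpha(\pi^{(t)})^2\big]\le\sum_{k\ge0}p_k(\phi_{t+k}-\phi_t)+\frac{h\sigma^2}2.
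\]
Now $\sum_{t=1}^T(\phi_{t+k}-\phi_t)=\sum_{l=1}^k(\phi_{T+l}-\phi_l)\le k\Pm$, and $\sum_kkp_k=1/(Lh)$. Averaging over $t$ therefore yields
\[
\frac1T\sum_{t=1}^T\ex\big[\gap_\alpha(\pi^{(t)})^2\big]\le\frac{C\Pm}{2hT}+\frac{CLh\sigma^2}4.
\]
Jensen's inequality and the last claim of Lemma~\ref{lem:smooth} give \eqref{eq:sample}.

For the stated parameters, the last term of \eqref{eq:sample} is $\epsilon/2$ and the second term under the root is $\epsilon^2/8$. The first is at most $\epsilon^2/8$ once $T\ge8C^2L\sigma^2\Pm/\epsilon^4$. This holds because $L\sigma^2\le192\,n^2\Am^3/((1-\gamma)^9\epsilon)$ and $8\cdot64\cdot192<10^5$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}[Other Forms of the Guarantee]\label{rem:variants}
A finite discounted single-agent MDP has a stationary policy that is optimal from all initial states at once \cite[Section 6.2]{Put}. The gain from such a best response is nonnegative at every state. So no agent can gain more than $\gap(\pi)/\rho(s)$ from the initial state $s$. If $\rho$ has full support, replacing $\epsilon$ by $\epsilon\min_s\rho(s)$ thus gives the guarantee from all initial states simultaneously.

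One may also want the guarantee for the parameter $x^{(t)}$ in place of the played policy. By \eqref{eq:der}, $\gap(x^{(t)})\le\gap(\pi^{(t)})+4n\alpha/(1-\gamma)^2$. It suffices to divide $\alpha$ and $h$ by $2n+1$ and to multiply $T$ by $2n+1$.
\end{remark}

\begin{remark}[Weighted MPGs]
Suppose that a deviation of agent $i$ changes $\Phi$ by $w_i$ times the change in $V^i$, where $1\le w_i\le W$ after rescaling $\Phi$. Use the inner product $\sum_iw_i\ip{u_i}{v_i}$. It leaves the projections unchanged and makes $g$ the gradient of $\Phi$. The proofs of \eqref{eq:exact} and \eqref{eq:sample} then apply with $L$ and $\sigma^2$ multiplied by $W$.
\end{remark}

\section{Further Discussion and Conclusions}

Both parts of Theorem~\ref{thm:main} follow from one improvement argument: a large Nash gap provides a better policy nearby, and policy gradient gains nearly as much potential as that policy would. The potential is the only quantity that is tracked over the whole run. The outside tools are Taylor's theorem, the inequalities of Cauchy--Schwarz and Jensen, and the fact that projection onto a convex set does not increase distances.

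\paragraph{Open questions.} \textbf{The exponent five.} The bound \eqref{eq:sample} would give $O(1/\epsilon^4)$ iterations if $\sigma^2$ did not grow like $1/\alpha$. We do not know whether \eqref{eq:psga} really needs the extra factor $1/\epsilon$. \textbf{The last iterate.} With exact gradients, \eqref{eq:exact} shows that the gap tends to zero, but it gives no rate for a prescribed iterate. It would be interesting to know what rate holds there.

\appendix

\section{Omitted Materials: Section~\ref{sec:conv}}\label{app}

We compare our bounds with the parameters printed in Theorems 4.5 and 4.7 of \cite{LOPP}. These are
\begin{align*}
\eta_a&=\frac{(1-\gamma)^3}{2n\gamma\Am},&T_a&=\frac{16n\gamma D^2S\Am\Pm}{(1-\gamma)^5\epsilon^2},\\
\eta_b&=\frac{\epsilon^3(1-\gamma)^{15}}{768n^5\gamma D^2S^2\Am^6},&T_b&=\frac{12288\gamma n^8\Am^9D^4S^4}{\epsilon^5(1-\gamma)^{23}},
\end{align*}
together with $\alpha=\epsilon$. Iteration counts are rounded up. We assume $\Am\ge2$, since otherwise there is only one policy. Two examples show that the printed values cannot be kept in every case.

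\begin{example}[The step $\eta_a$ is too long for small $\gamma$]
Take one state, two agents with two actions each, and $\gamma=1/10$. Both agents receive $1$ if their actions agree and $-1$ otherwise. If agent $i$ plays its first action with probability $\xi_i$, then both values equal $(2\xi_1-1)(2\xi_2-1)/(1-\gamma)$. So \eqref{eq:pga} replaces $\xi_i$ by $\xi_i+\frac\eta{1-\gamma}(2\xi_{-i}-1)$, truncated to $[0,1]$. Since $\eta_a/(1-\gamma)=81/80$, the iterates from $(\xi_1,\xi_2)=(1,0)$ alternate between $(1,0)$ and $(0,1)$. The gap is always $2/(1-\gamma)$.
\end{example}

\begin{example}[The exploration rate must depend on $\gamma$]
Take one state and $\gamma>0$. Pay each agent $1$ for playing its first action and $-1$ for playing its second. The sum of the values is a potential. Every $\alpha$-greedy policy has gap at least $\alpha/(1-\gamma)$, so with $\alpha=\epsilon$ no played policy is $\epsilon$-Nash.
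\end{example}

If $\gamma$ is not small and $\alpha$ is rescaled, the printed step sizes and iteration counts do work.

\begin{proposition}[Printed Constants]\leavevmode
\begin{itemize}
\item[a.] Inequality \eqref{eq:exact} holds for all $0<\eta\le3/(2L)$. Hence, if $\gamma\ge1/2$, then \eqref{eq:pga} with step size $\eta_a$ reaches an $\epsilon$-Nash policy within $T_a$ iterations.
\item[b.] If $\gamma\ge1/16$ and $(1-\gamma)^2\epsilon/4\le\alpha\le1/2$, then \eqref{eq:psga} with step size $\eta_b$ has $\ex\gap(\pi^{(t)})\le\epsilon/2+2\alpha/(1-\gamma)^2$ for some $t\le T_b$. This bound is $\epsilon$ for $\alpha=(1-\gamma)^2\epsilon/4$, and $O(\epsilon)$ for $\alpha=\epsilon$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Use the notation of the proof of Theorem~\ref{thm:exact}, and let $v=\pi^+-\pi$ and $G=\gap(\pi)$. On the segment from $\pi$ to $\pi^+$, the function $m$ is largest at $\pi^+$. Hence $\ip{g(\pi)}v\ge\norm v^2/\eta$, and \eqref{eq:taylor} gives
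\[
\Phi(\pi^+)-\Phi(\pi)\ge\ip{g(\pi)}v-\tfrac3{4\eta}\norm v^2\ge\tfrac12m(\pi^+).
\]
Take the policy $y$ built in the proof of Lemma~\ref{lem:dev} with a small $\theta>0$. By \eqref{eq:taylor}, $\ip{g(\pi)}{y-\pi}=\theta G+O(\theta^2)$. Let $b=4\eta G/C$ and $z=\pi+(b/\theta)(y-\pi)$. Then $z\in\Pi$, because its mixing weights satisfy $b\lambda_s/\theta\le bD/(1-\gamma)\le\eta\le1$. Also $\norm{z-\pi}^2\le Cb^2/4$. Therefore
\[
m(\pi^+)\ge m(z)\ge bG-\frac{Cb^2}{8\eta}-O(\theta)=\frac{2\eta G^2}C-O(\theta).
\]
Letting $\theta\to0$ gives $\Phi(\pi^+)-\Phi(\pi)\ge\eta G^2/C$, and \eqref{eq:exact} follows as before. Finally, $\eta_aL=(1+\gamma)/(2\gamma)\le3/2$ for $\gamma\ge1/2$, and $T_a=C\Pm/(\eta_a\epsilon^2)$.

(b) We have $\eta_b/4\le h\le\eta_b$, $\Pm\le2n/(1-\gamma)$ and $L\sigma^2\le192\,n^2\Am^3/((1-\gamma)^9\epsilon)$. Since $n,\Am\ge2$, the two terms under the root in \eqref{eq:sample} are at most
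\[
\frac{2(1-\gamma)^5\epsilon^2}{n^2\Am^3S}\le\frac{\epsilon^2}{16}\qquad\text{and}\qquad\frac{(1-\gamma)^4\epsilon^2}{2\gamma n^3\Am^3S}\le\frac{\epsilon^2}8.
\]
So the root is at most $\epsilon/2$.
\end{proof}

\end{document}
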